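\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\GG}{\mathcal G}
\newcommand{\BB}{\mathcal B}
\newcommand{\TT}{\mathcal T}
\newcommand{\AU}{\mathcal A}
\newcommand{\se}{\mathsf s}
\newcommand{\ns}{\mathsf n}
\newcommand{\enc}{\mathrm{enc}}

\begin{document}

\begin{abstract}
We study approximate initial-state opacity of networks of $N$ discrete-time switched systems that satisfy a small-gain condition uniformly in $N$ and are observed through a fixed number of weighted averages of local outputs. Consider equal weights and a class of bounded-degree interconnection graphs that is closed under induced subgraphs. We prove that the class contains no expander family if and only if, at every accuracy, all large networks have opacity-preserving finite abstractions of a size bounded independently of $N$ and of the subsystem models. The same condition characterizes the existence of an observation horizon bounded in this sense and, for subsystems given by circuits, verification to any fixed accuracy in polynomial space. Without expanders and under exponential stability, the worst-case horizon for accuracy $\varepsilon$ is of order $1/\varepsilon$, and so is the logarithm of the abstraction size, up to a logarithmic factor. On hyperfinite classes, which include rings, grids and bounded-degree planar graphs, we compute the opacity level to any fixed accuracy with $O(N)$ operations, for arbitrary weights and subsystems of bounded dimension and mode number. On general bounded-degree graphs, verification to a fixed accuracy is EXPSPACE-complete, even for one sensor and a fixed finite list of subsystems.
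\end{abstract}

\title[Initial-State Opacity for Switched Networks: An Expander Dichotomy]{Verification of Initial-State Opacity for Switched Networks with Averaging Sensors: An Expander Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A system is initial-state opaque if an intruder who watches its outputs can never be sure that it started in a secret state. For physical outputs, Yin, Zamani and Liu \cite{YZL} made this requirement quantitative: every run from a secret state must stay within $\delta$, in output, of some run from a non-secret state. We call the infimum of such $\delta$ the \emph{opacity level}.

Liu, Swikir and Zamani \cite{LSZ} studied this property for networks of switched systems. Under incremental stability, a dwell time and a small-gain condition, they obtain an opacity-preserving finite abstraction by interconnecting $N$ local ones. The construction is local, but the verification is not. It requires a subset construction on a product with exponentially many states, so its worst-case cost is doubly exponential in $N$. This leaves open the question behind their work: for which networks can the verification itself be made to scale?

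Stability does not settle this question. The state of a stable network forgets its past, but the intruder does not. A switching signal that explains the observations must be consistent from each step to the next, and this can carry information for an arbitrarily long time.

We answer the question for intruders with a fixed number of sensors, each of which reads a weighted average of local outputs. This covers a meter on one subsystem, as in the example of \cite{LSZ}, and a meter on the total consumption of the network. In the second case every subsystem influences the observation directly, so one cannot discard the subsystems that are far from the sensor.

\subsection{Related Works}
The compositional abstractions of \cite{LSZ,LZ} have size exponential in $N$. The barrier certificates of \cite{KLZ} avoid the product, but they give only sufficient conditions. Masopust and Yin \cite{MY} proved that exact opacity of modular automata is EXPSPACE-complete. Their modules synchronize exactly and have permanent memory, so their proof does not apply to weakly coupled contractions observed with finite precision.

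For control synthesis with counting constraints, Nilsson and Ozay \cite{NO} remove the exponential dependence on $N$ by using histograms. They consider dynamically independent subsystems that fall into a few nearly homogeneous classes. Our subsystems are coupled and may all be different.

We use several known ideas. Taking mode sequences as abstract states is due to \cite{LGG}, and describing a behavior by its finite windows is the $\ell$-complete approximation of \cite{MR}. The near convexity of sums of many small sets is the Shapley--Folkman effect \cite{Starr}. Cutting a graph into small pieces is a standard way to approximate static optimization problems \cite{LT,RWZ}. Our lower bounds use the reduction of \cite{MS}, proofs of proximity \cite{BGHSV,DR,Dinur} and the degree reduction of \cite{PY}. Codes and proofs of proximity are combined in a similar spirit in \cite{HO} for reconfiguration problems.

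\subsection{Contributions}
All results concern graphs of bounded degree, a fixed number $q$ of sensors, and a stability estimate that is uniform in $N$. Graph classes are closed under induced subgraphs.
\begin{enumerate}[(1)]
\item On a class without expanders, every network with boundedly many modes per subsystem has an opacity-preserving abstraction whose size is bounded independently of $N$. If all sensor weights are small, the bound does not depend on the dimensions or mode numbers of the subsystems either (Theorem~\ref{thm:abs}).
\item On such a class, for small weights and exponential stability, a horizon $O(1/\varepsilon)$ and $\exp O(q\varepsilon^{-1}\log\varepsilon^{-1})$ abstract states suffice for accuracy $\varepsilon$. For fixed $q$, the first bound is optimal, and the second is optimal up to the logarithm (Theorems~\ref{thm:hor} and~\ref{thm:abs}, Proposition~\ref{prop:sharp}).
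\item On a hyperfinite class, for subsystems of bounded dimension and mode number, the opacity level can be computed to any fixed accuracy with $O(N)$ operations (Theorem~\ref{thm:alg}). The error bound is two-sided, so the method refutes opacity as well as certifies it.
\item Expanders are exactly the obstruction. For equal weights and unrestricted subsystem models, each of the following holds if and only if the class has no expanders: bounded abstractions, a bounded horizon, and polynomial-space verification of subsystems given by circuits (Theorem~\ref{thm:main}).
\item On general bounded-degree graphs, verification to a fixed accuracy is EXPSPACE-complete for one sensor, a product secret, and a fixed list of subsystems that meet the stability and small-gain conditions of \cite{LSZ} (Theorem~\ref{thm:hard}).
\end{enumerate}
The main tool is a handover lemma. Without expanders, a network can pass from one run to another piece by piece, while its output stays near the segment joining the two outputs. On an expander, every half-finished handover breaks a constant fraction of the links, and a sensor can detect this.

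\subsection{Organization}
Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:opa} defines the abstractions. Section~\ref{sec:runs} proves the handover lemma. Section~\ref{sec:abs} builds and computes the abstractions. Section~\ref{sec:low} contains the lower bounds and the dichotomy. An example and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Notation and Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\N=\{0,1,\dots\}$, use $[a;b]$ and $[a;b)$ for integer intervals, and let $\|\cdot\|$ be the infinity norm. Graphs are finite, simple and undirected. In a graph with vertex set $V$, the ball of radius $r$ around $i$ is $B(i,r)$, and $\partial U$ is the set of edges between $U$ and $V\setminus U$. For weights $(c_i)_{i\in V}$ we put $c(U)=\sum_{i\in U}c_i$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

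\subsection{Networks of Switched Systems}
\begin{definition}
A \emph{network} on a graph with vertex set $V=[1;N]$ has, for each $i\in V$, a state set $X_i\subseteq\R^{n_i}$, initial and secret sets $X_{0i},X_{si}\subseteq X_i$, a finite mode set $P_i$, and maps
\[
f_{i,p}:\prod_{j\in B(i,1)}X_j\to X_i\quad(p\in P_i),\qquad h_i:X_i\to[-\tfrac12,\tfrac12]^q .
\]
It also has a dwell time $k_d\ge1$, weights $c_i\geq 0$ with $c(V)=1$, and a threshold $\theta\in[1;N]$. Its evolution is
\[
x_i(k+1)=f_{i,p_i(k)}\big((x_j(k))_{j\in B(i,1)}\big),\qquad
y_i(k)=h_i(x_i(k)),\qquad y(k)=\sum_{i\in V}c_iy_i(k).
\]
A state is \emph{secret} if $x_i\in X_{si}$ for at least $\theta$ indices $i$.
\end{definition}

The choice $\theta=N$ gives the product secret of \cite{LSZ}. A stack of $q$ bounded scalar outputs of individual subsystems also has the above form, after rescaling. We assume that both secret and non-secret initial states exist.

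A signal $p_i:\N\to P_i$ is \emph{admissible} if every maximal interval on which it is constant has at least $k_d$ elements. A \emph{schedule} $\omega$ assigns to each $i$ an initial state in $X_{0i}$ and an admissible signal. It is secret if its initial state is secret. Its outputs are denoted by $y_i^\omega$ and $y^\omega$.

A \emph{profile} is a nonincreasing function $\beta:\N\to[0,1]$ with $\beta(0)=1$ and $\beta(r)\to0$. Stability enters through the following property.

\begin{assumption}\label{as:fade}
For all schedules $\omega,\omega'$, all $i\in V$, $r\in\N$ and $k,k'\ge r$,
\[
\|y_i^\omega(k)-y_i^{\omega'}(k')\|\le\beta(r)
\]
whenever $p_j(k-t)=p'_j(k'-t)$ for all $j\in B(i,r)$ and $t\in[1;r]$.
\end{assumption}

We then say that the network has \emph{data} $(q,k_d,\beta)$. The state $x_i(k)$ depends only on the schedule on $B(i,k)$. Using this for $k<r$ and Assumption~\ref{as:fade} for $k\geq r$, we get
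\begin{equation}\label{eq:loc}
\omega=\omega'\text{ on }B(i,r)\quad\Longrightarrow\quad \|y_i^\omega(k)-y_i^{\omega'}(k)\|\le\beta(r)\ \text{ for all }k .
\end{equation}
The next property is needed only for the algorithm.

\begin{assumption}\label{as:net}
For each $\eta>0$, sets $\hat X_{0i}\subseteq X_{0i}$ of at most $\nu(\eta)$ points are given, with the following property. In any schedule, each $x_i(0)$ can be replaced by a point of $\hat X_{0i}$, without changing its membership in $X_{si}$, so that $y$ changes by at most $\eta$ at all times.
\end{assumption}

Both properties follow from the hypotheses of \cite{LSZ}. There, incremental input-to-state stability and the dwell-time bound yield functions $\mathcal V_i(x_i,x_i')$, which also depend on the current mode and dwell counter. When two copies of a subsystem use the same mode, these functions satisfy
\begin{equation}\label{eq:lyap}
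\alpha_i(\|g_i(x_i)-g_i(x_i')\|)\le\mathcal V_i\le\overline\alpha_i(\|x_i-x_i'\|),\qquad
\mathcal V_i^+\le\kappa_i\mathcal V_i+\rho_i(\|w_i-w_i'\|).
\end{equation}
Here $g_i$ collects $h_i$ and the signals sent to other subsystems, and $w_i$ collects the signals received from a set $\mathcal N_i$ of neighbors. Moreover $0<\kappa_i<1$ and $\alpha_i,\overline\alpha_i,\rho_i\in\mathcal K_\infty$. The small-gain condition provides $\sigma_i\in\mathcal K_\infty$ with
\begin{equation}\label{eq:sg}
\rho_i\Big(\max_{j\in\mathcal N_i}\alpha_j^{-1}(\sigma_j(a))\Big)<(1-\kappa_i)\sigma_i(a)\qquad(a>0).
\end{equation}

\begin{proposition}\label{prop:sg}
Consider networks satisfying \eqref{eq:lyap} and \eqref{eq:sg}, with $\kappa_i,\alpha_i,\overline\alpha_i,\rho_i,\sigma_i$ taken from a fixed finite list and with state sets of uniformly bounded diameter. They satisfy Assumption~\ref{as:fade} with a common profile, which decays geometrically if these functions are linear. If the dimensions $n_i$ are bounded, they also satisfy Assumption~\ref{as:net} with a common $\nu$.
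\end{proposition}

\begin{proof}
Put $W_i=\sigma_i^{-1}(\mathcal V_i)$. These functions have a common bound $\overline W$. Let $\chi(a)$ be the maximum of
\[
\sigma_i^{-1}\Big(\kappa_i\sigma_i(a)+\rho_i\big(\max_{j\in\mathcal N_i}\alpha_j^{-1}(\sigma_j(a))\big)\Big)
\]
over the finitely many combinations that occur. Then $\chi$ is continuous and increasing, and $\chi(a)<a$ for $a>0$. Hence its iterates $\chi^r(\overline W)$ tend to zero. By \eqref{eq:lyap}, $W_i^+\le\chi(\max_{j\in B(i,1)}W_j)$.

Compare the two runs in Assumption~\ref{as:fade} at times $k-r+t$ and $k'-r+t$, using the modes and counters of the first run. Induction on $t\in[0;r]$ gives $W_j\le\chi^t(\overline W)$ for $j\in B(i,r-t)$. For $r\geq1$ we can therefore take $\beta(r)=\min\{1,\max_i\alpha_i^{-1}(\sigma_i(\chi^r(\overline W)))\}$.

For two runs with the same switching signals, $\max_iW_i$ never increases. Thus sufficiently fine finite nets of $X_{0i}\cap X_{si}$ and of $X_{0i}\setminus X_{si}$ satisfy Assumption~\ref{as:net}.
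\end{proof}

\subsection{Interconnection Graphs}
Throughout, $\GG$ is a class of graphs of maximum degree at most $\Delta$, where $\Delta\geq1$, and $\GG$ is closed under induced subgraphs.

\begin{definition}
A graph is a \emph{$\lambda$-expander} if $|\partial U|\ge\lambda|U|$ whenever $|U|\le|V|/2$. The class $\GG$ is \emph{expander-free} if, for each $\lambda>0$, its $\lambda$-expanders have bounded size. It is \emph{hyperfinite} if, for each $\lambda>0$, there is $K$ such that every member can be cut into components of at most $K$ vertices by deleting at most $\lambda|V|$ edges.
\end{definition}

In the hyperfinite case, one of these components $U$ has $|\partial U|\le2\lambda|U|$. Hence hyperfinite classes are expander-free. Rings and grids of a fixed dimension are hyperfinite, and so are bounded-degree graphs that are planar or exclude a fixed minor \cite{LT,AST}. The expander-free condition is strictly weaker. The $4$-regular graphs of \cite{AGS} have growing girth, which rules out hyperfiniteness. They also embed coarsely in Hilbert space, which rules out expander families among their subgraphs.

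\subsection{Approximate Initial-State Opacity}
Let $\BB_\se$ and $\BB_\ns$ be the sets of output signals of secret and non-secret schedules. Define
\begin{equation}\label{eq:level}
\delta_T=\sup_{y\in\BB_\se}\ \inf_{y'\in\BB_\ns}\ \max_{k\in[0;T]}\|y(k)-y'(k)\|,\qquad \delta_\infty=\sup_{T\in\N}\delta_T .
\end{equation}
The network is $\delta$-approximate initial-state opaque in the sense of \cite{YZL,LSZ} for every $\delta>\delta_\infty$, and for no $\delta<\delta_\infty$. Thus $\delta_\infty$ is its opacity level.

\section{Opacity-Preserving Abstractions}\label{sec:opa}
Opacity depends only on $\BB_\se$ and $\BB_\ns$. We therefore approximate these two sets directly, in place of the step-by-step simulation used in \cite{LSZ}.

\begin{definition}
A \emph{finite system} is a finite directed graph in which every state has a successor and an output in $\R^q$, with disjoint sets of secret and non-secret initial states. Its infinite paths define sets $\hat\BB_\se$ and $\hat\BB_\ns$ of output signals, and levels $\hat\delta_T$ as in \eqref{eq:level}. It is an \emph{$\varepsilon$-abstraction} of a network if, for $\diamond\in\{\se,\ns\}$, every signal in $\BB_\diamond$ is within $\varepsilon$, at all times, of a signal in $\hat\BB_\diamond$, and conversely.
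\end{definition}

\begin{proposition}\label{prop:pres}
An $\varepsilon$-abstraction satisfies $|\delta_T-\hat\delta_T|\le2\varepsilon$ for all $T\le\infty$. If it has at most $S$ states, then $\hat\delta_\infty=\hat\delta_{S2^S}$, and this level is computable with a number of operations depending only on $S$ and $q$.
\end{proposition}

\begin{proof}
The first claim follows from the triangle inequality. For the second, fix $d\geq0$. Along a secret path, record the current state together with the set of endpoints of those non-secret paths whose outputs have so far stayed within $d$. Then $\hat\delta_T>d$ if and only if a pair with empty second component is reachable in at most $T$ steps. There are at most $S2^S$ pairs. Finally, $\hat\delta_\infty$ is one of the distances between the outputs of two states, so only these values of $d$ need testing.
\end{proof}

\section{Compositional Construction of Runs}\label{sec:runs}
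\subsection{Decomposition of the Network}
Given a partition of $V$ and a radius $r$, call a vertex $i$ \emph{inner} if $B(i,r)$ lies in one part. The hyperfinite case of the next lemma is closely related to \cite[Theorem 1.6]{RWZ}.

\begin{lemma}\label{lem:part}
Let $\GG$ be expander-free, $r\ge1$ and $\eta,\tau\in(0,1)$. There is $K$ such that every graph in $\GG$, with any nonnegative weights of total $c(V)=1$, has a partition in which
\begin{enumerate}[(a)]
\item the vertices that are not inner have total weight at most $\eta$;
\item every part has weight at most $\tau$ or has at most $K$ vertices.
\end{enumerate}
If $\GG$ is hyperfinite, all parts can be taken to have at most $K$ vertices, and the partition can be found with $O(N)$ operations.
\end{lemma}

\begin{proof}
Put $R=(\Delta+1)^r$ and $\bar c_j=c(B(j,r))$. Then $c_j\le\bar c_j$ and $\bar c(V)\le R$. Give each edge $jj'$ the cost $\min\{\bar c_j,\bar c_{j'}\}$. If $i$ is not inner, some edge $jj'$ between different parts has both ends in $B(i,r)$, so that $i\in B(j,r)\cap B(j',r)$. Hence (a) holds if the edges between parts have total cost at most $\eta$.

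We first reduce to comparable weights. Vertices with $\bar c_j=0$ become singletons, at no cost. Give every other vertex the level $\ell_j=\lfloor\log_2\bar c_j\rfloor$. Let $M=\lceil2\Delta R/\eta\rceil$. For an offset $o\in[0;M)$, group the vertices into \emph{bands} according to $\lfloor(\ell_j+o)/M\rfloor$. An edge $jj'$ with level difference $d\ge1$ joins different bands for at most $d$ offsets, and its cost is at most $2^{1-d}\max\{\bar c_j,\bar c_{j'}\}$. Since $d2^{1-d}\le1$, the total cost of the edges between bands, averaged over the offsets, is at most $\Delta R/M\le\eta/2$. Fix an offset with cost at most $\eta/2$.

Put $\eta'=\eta/(2^{M+1}R)$ and $\tau'=\tau/(2^MR)$. It suffices to split each band $U$ into parts of at most $\max\{K,\tau'|U|\}$ vertices, cutting at most $\eta'|U|$ edges. Indeed, the values $\bar c_j$ in a band differ by a factor of at most $2^M$. The new cuts therefore cost at most $\sum_U\eta'2^M\bar c(U)\le\eta/2$. A part with at most $\tau'|U|$ vertices has weight at most $\tau'2^M\bar c(U)\le\tau$.

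Let $K$ bound the size of the $\lambda$-expanders in $\GG$, where $\lambda=\eta'/(1+\log_2(1/\tau'))$. Start with the single part $U$. A part with more than $\max\{K,\tau'|U|\}$ vertices does not induce a $\lambda$-expander. We can thus split off a nonempty set $A$ of at most half its size by cutting fewer than $\lambda|A|$ edges. Charge $\lambda$ to each vertex of $A$, and repeat. A vertex is charged only when its part is at least halved from a size above $\tau'|U|$. This happens at most $1+\log_2(1/\tau')$ times, so at most $\eta'|U|$ edges are cut.

If $\GG$ is hyperfinite, take $K$ from its definition with $\lambda=\eta'/2$, and delete the edges between bands. Repeatedly remove a connected set $A$ with $|A|\le K$ that has at most $\eta'|A|$ edges to the remaining vertices. Such a set exists as long as vertices remain. There are $O(N)$ connected sets of at most $K$ vertices, and each removal affects $O(1)$ of them. Maintaining the list of eligible sets therefore takes $O(N)$ operations.
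\end{proof}

For the rest of this section and the next, $\GG$ is expander-free and the network has data $(q,k_d,\beta)$. Fix $\eta\in(0,\frac12]$, let $r$ be the least integer with $\beta(r)\le\eta$, and put
\begin{equation}\label{eq:par}
b=2k_d+\sum_{t=0}^{r-1}\beta(t),\qquad H=\lceil b/\eta\rceil,\qquad L=H+2k_d+r,\qquad \tau=\frac{\eta^2}{\ln(2qL)} .
\end{equation}
Minimality of $r$ gives $r\le b/\eta$, so $L\le4b/\eta$. In particular, $L=O(1/\eta)$ if $\beta$ is summable.

Fix $K$ and a partition as in Lemma~\ref{lem:part}. The \emph{core} $C$ is the union of the parts of weight greater than $\tau$. It has at most $K/\tau$ vertices, and it is empty if $\max_ic_i\le\tau/K$. The numbers $L,\tau,K$ depend only on $\GG$, the data and $\eta$.

\subsection{Handover Between Runs}
We first show that, over a finite interval, an average of outputs is close to an output.

\begin{lemma}\label{lem:mix}
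Let the schedules $\omega^1,\dots,\omega^H$ coincide on $C$, and let $I$ be an interval of $L$ instants. There is a schedule $\omega$ that coincides on each part with one of them and satisfies
\[
\Big\|y^\omega(k)-\frac1H\sum_{t=1}^Hy^{\omega^t}(k)\Big\|\le3\eta\qquad(k\in I).
\]
\end{lemma}

\begin{proof}
For each part $A$, choose $t_A\in[1;H]$ uniformly and independently, and let $\omega=\omega^{t_A}$ on $A$. Write $\bar y_i=H^{-1}\sum_ty_i^{\omega^t}$ and
\[
Z(k)=\sum_{i\in C}c_i\bar y_i(k)+\sum_{A\not\subseteq C}\ \sum_{i\in A}c_iy_i^{\omega^{t_A}}(k).
\]
The mean of $Z(k)$ is the average in the statement. In each coordinate, the random terms are independent and range over intervals of lengths $c(A)$, where $\sum_{A\not\subseteq C}c(A)^2\le\tau$. By Hoeffding's inequality, a given coordinate deviates from its mean by more than $\eta$ with probability at most $2e^{-2\eta^2/\tau}=2(2qL)^{-2}$. Hence there is a choice for which all $qL$ deviations on $I$ are at most $\eta$.

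Let $i\in A$ be inner. By \eqref{eq:loc}, $y_i^\omega(k)$ is within $\eta$ of $y_i^{\omega^{t_A}}(k)$. If $A\subseteq C$, it is within $\eta$ of every $y_i^{\omega^t}(k)$, and hence of $\bar y_i(k)$. The vertices that are not inner have weight at most $\eta$, and local outputs differ by at most $1$. Thus $\|y^\omega(k)-Z(k)\|\le2\eta$.
\end{proof}

Changing all subsystems from one schedule to another at the same time causes a visible transient. The next lemma spreads this transient over $H$ instants.

\begin{lemma}[Handover]\label{lem:hand}
Let $I=[k_0;k_0+L)$, and let the switching signals of $\omega$ and $\omega'$ agree on $C$ throughout $I$. There is a schedule $\omega''$ such that
\begin{enumerate}[(a)]
\item $\omega''$ has the initial state of $\omega$, and the modes of $\omega$ before time $k_0$;
\item $\omega''$ has the modes of $\omega'$ from time $k_0+L-r$ on, and consequently $\|y^{\omega''}(k)-y^{\omega'}(k)\|\le\eta$ for $k\ge k_0+L$;
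\item for $k\in I$, the point $y^{\omega''}(k)$ is within $5\eta$ of the segment from $y^\omega(k)$ to $y^{\omega'}(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $t\in[k_0;k_0+H)$ we define a schedule $\omega^t$ with the initial state of $\omega$.

For $i\in C$, use $p_i$ before $k_0$ and $p_i'$ from $k_0$ on. This signal equals $p_i$ on $[0;k_0+L)$ and $p_i'$ on $[k_0;\infty)$. A violation of the dwell time is visible in at most $k_d+1$ consecutive instants, which lie in one of these two ranges. So the signal is admissible.

For $i\notin C$, use
\[
p_i^t(k)=\begin{cases}
p_i(k),&k<t,\\
p_i(t),&t\le k<t+k_d,\\
p_i'(t+2k_d),&t+k_d\le k\le t+2k_d,\\
p_i'(k),&k>t+2k_d.
\end{cases}
\]
Each maximal constant interval of $p_i^t$ contains one of the two middle ranges, or is a maximal constant interval of $p_i$ or $p_i'$. So this signal is also admissible.

Fix $k\in I$. If $t\ge k$, then $y^{\omega^t}(k)=y^\omega(k)$. If $t<k$, we use that all modes of $\omega^t$ agree with those of $\omega'$ from time $t+2k_d$ on. Assumption~\ref{as:fade} gives
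\[
\|y^{\omega^t}(k)-y^{\omega'}(k)\|\le\beta\big(\min\{r,\max\{0,k-t-2k_d\}\}\big).
\]
The sum of these bounds over the relevant $t$ is at most $b+H\beta(r)\le2H\eta$. Hence the average of the $H$ points $y^{\omega^t}(k)$ is within $2\eta$ of the segment in (c).

Let $\omega''$ be the schedule that Lemma~\ref{lem:mix} produces from the $\omega^t$. It satisfies (c). Every $\omega^t$ has the initial state and the modes required in (a) and (b), so $\omega''$ has them too. The estimate in (b) follows from Assumption~\ref{as:fade}.
\end{proof}

\begin{theorem}\label{thm:hor}
Let $\GG$ be expander-free, and let $L,\tau,K$ be as above. Every network with data $(q,k_d,\beta)$ on a graph in $\GG$ with $\max_ic_i\le\tau/K$ satisfies
\[
\delta_L\le\delta_\infty\le\delta_L+5\eta .
\]
\end{theorem}

\begin{proof}
Let $\omega'$ be secret and let $d>\delta_L$. Choose a non-secret $\omega$ whose output is within $d$ of $y^{\omega'}$ on $[0;L]$. The core is empty, so Lemma~\ref{lem:hand} applies with $k_0=0$. The resulting schedule is non-secret, and its output is within $d+5\eta$ of $y^{\omega'}$ at all times.
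\end{proof}

\section{Construction of Finite Abstractions}\label{sec:abs}
\subsection{An Abstraction of Bounded Size}
The abstraction records a window of quantized outputs and of core modes. It records nothing else about the subsystems.

Let $\Gamma=\eta\Z^q\cap[-1,1]^q$ and $\Lambda=\Gamma\times\prod_{i\in C}P_i$. A \emph{window} is a word $(v,u)\in\Lambda^{2L}$. A schedule \emph{$e$-realizes} it at time $t$ if, for all $k\in[0;2L)$, its core modes at time $t+k$ are $u(k)$ and $\|y(t+k)-v(k)\|\le e$. Let $\TT_\se(e)$ and $\TT_\ns(e)$ be the sets of windows that are $e$-realized at time $0$ by a secret and a non-secret schedule, respectively. Let $\TT_*(e)$ be the set of windows that are $e$-realized at time $L$ by some schedule.

\begin{definition}\label{def:abs}
Choose any sets with
\begin{equation}\label{eq:sand}
\TT_\diamond(2\eta)\subseteq\TT_\diamond\subseteq\TT_\diamond(9\eta),\qquad\diamond\in\{\se,\ns,*\}.
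\end{equation}
The states of $\hat\Sigma$ are the triples $(\diamond,(v,u),k)$ with $(v,u)\in\TT_\diamond$ and $k\in[0;L)$. The output of such a state is $v(k)$. If $k<L-1$, its only transition increases $k$ by one. If $k=L-1$, its successors are the states $(*,(v',u'),0)$ for which the first half of $(v',u')$ is the second half of $(v,u)$. The secret and non-secret initial states are those with $k=0$ and $\diamond=\se$ or $\diamond=\ns$, respectively. States from which no infinite path starts are deleted.
\end{definition}

\begin{theorem}\label{thm:abs}
Let $\GG$ be expander-free. For every network with data $(q,k_d,\beta)$ on a graph in $\GG$, the system $\hat\Sigma$ is a $16\eta$-abstraction. If each subsystem has at most $m$ modes, then $\hat\Sigma$ has at most
\[
3L\,(3/\eta)^{2qL}\,m^{2LK/\tau}
\]
states. If $\max_ic_i\le\tau/K$, the last factor can be omitted.
\end{theorem}

\begin{proof}
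The size bounds follow from $|\Gamma|\le(3/\eta)^q$ and the bounds on $|C|$.

We first note that a window that is $e$-realized at a time $t\ge L$ is $(e+\eta)$-realized at every time $t'\ge L$. To see this, replace each signal $p_i$ by $k\mapsto p_i(\max\{k-t'+t,\,t-r\})$. The new signal is admissible because $t'-r\ge k_d$. Assumption~\ref{as:fade} bounds the change of the outputs in the window by $\eta$.

Given a schedule of type $\diamond\in\{\se,\ns\}$, let $v(k)$ be a nearest point of $\Gamma$ to $y(k)$, and let $u$ be its core modes. The restriction of $(v,u)$ to $[jL;(j+2)L)$ lies in $\TT_\diamond$ for $j=0$. By the preceding paragraph it lies in $\TT_*$ for $j\ge1$. Hence $v\in\hat\BB_\diamond$, and $v$ is within $\eta$ of $y$.

Conversely, an infinite path of type $\diamond$ defines a sequence $(v,u)$ whose restrictions lie in these same sets. Choose a schedule $\omega^0$ of type $\diamond$ that $9\eta$-realizes the first restriction at time $0$. For $j\ge1$, choose $\omega^j$ that $10\eta$-realizes the restriction to $[jL;(j+2)L)$ at time $jL$.

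Starting from $\tilde\omega^0=\omega^0$, we construct schedules $\tilde\omega^j$ that have the modes of $\omega^j$ from time $(j+1)L-r$ on. Suppose $\tilde\omega^{j-1}$ is given, and let $I=[jL;(j+1)L)$. On $I$, both $\tilde\omega^{j-1}$ and $\omega^j$ have core modes $u$. By Assumption~\ref{as:fade}, the output of $\tilde\omega^{j-1}$ on $I$ is within $\eta$ of that of $\omega^{j-1}$. So the outputs of both $\tilde\omega^{j-1}$ and $\omega^j$ are within $11\eta$ of $v$ on $I$. Let $\tilde\omega^j$ be the handover from $\tilde\omega^{j-1}$ to $\omega^j$ on $I$. Since balls are convex, Lemma~\ref{lem:hand}(c) shows that its output is within $16\eta$ of $v$ on $I$.

Step $j$ changes neither the initial state nor the modes before $jL$. The schedules $\tilde\omega^j$ therefore converge pointwise. The limit is admissible, because a violation of the dwell time would appear in a finite prefix. It has type $\diamond$, and its output is within $16\eta$ of $v$ at all times.
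\end{proof}

\subsection{Compositional Computation}
We count as one operation an arithmetic operation, a comparison, a rounding, a binary logarithm, or an evaluation of some $f_{i,p}$ or $h_i$.

\begin{theorem}\label{thm:alg}
Fix a hyperfinite class $\GG$, data $(q,k_d,\beta)$, a bound $m$ on the mode numbers, a function $\nu$, and $\varepsilon\in(0,1)$. For every corresponding network satisfying Assumption~\ref{as:net}, with arbitrary weights and threshold, an $\frac\varepsilon2$-abstraction and a number $\hat\delta$ with $|\hat\delta-\delta_\infty|\le\varepsilon$ can be computed with $O(N)$ operations.
\end{theorem}

\begin{proof}
Take $\eta=\varepsilon/32$, and compute a partition with parts of at most $K$ vertices by Lemma~\ref{lem:part}. By Theorem~\ref{thm:abs} and Proposition~\ref{prop:pres}, it suffices to compute sets satisfying \eqref{eq:sand}.

\emph{Local step.} A \emph{choice} $\xi_A$ for a part $A$ gives each $i\in A$ an initial state in $\hat X_{0i}$ and an admissible signal that is constant from time $3L-1$ on. Each part has $O(1)$ choices. Extend $\xi_A$ outside $A$ by a fixed default schedule, and let $z_A(\xi_A)\in\R^{3qL}$ list the values $\sum_{i\in A}c_iy_i(k)$ for $k<3L$. This requires simulating only the vertices within distance $3L$ of $A$, which takes $O(1)$ operations.

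A family $\xi=(\xi_A)$ is itself a schedule. By \eqref{eq:loc} and Lemma~\ref{lem:part}(a), its output on $[0;3L)$ is within $2\eta$ of $\sum_Az_A(\xi_A)$.

\emph{Merging step.} Place the parts at the leaves of a complete binary tree with at most $2N$ leaves, adding empty parts if necessary. For a given $\xi$, add the vectors $z_A(\xi_A)$ from the leaves to the root. At a node of height $d\geq0$ that covers the vertex set $U$, round to the grid of mesh $\eta c(U)/(d+1)^2$. If $c(U)=0$, the vector is zero. The accumulated error at this node is at most
\[
\tfrac12\eta c(U)\sum_{j\ge1}j^{-2}\le\eta c(U).
\]
Hence the vector $\tilde z(\xi)$ at the root is within $3\eta$ of the output of $\xi$ on $[0;3L)$. The vector at a node has norm at most $c(U)$, so it takes at most $(2(d+1)^2/\eta+1)^{3qL}$ values as $\xi$ varies.

At each node, tabulate the attainable pairs formed by this vector and the modes on $(C\cap U)\times[0;3L)$. With each pair, store the least and the greatest number of locally secret initial states in $U$ among the choices that attain it. The choices in the two subtrees are independent, so the table is obtained by combining all pairs of entries of the children's tables. The cost is polynomial in $d+1$. There are at most $2N/2^d$ nodes of height $d$, so the total cost is $O(N)$.

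\emph{Final step.} Put $(v,u)$ in $\TT_*$ if some entry at the root has, on $[L;3L)$, core modes $u$ and a vector within $6\eta$ of $v$. Define $\TT_\se$ and $\TT_\ns$ in the same way on $[0;2L)$. For $\TT_\se$ use the entries whose greatest count is at least $\theta$, and for $\TT_\ns$ those whose least count is below $\theta$.

Every selected window is $9\eta$-realized by some $\xi$ of the required type. Conversely, let $\omega$ be a schedule that $2\eta$-realizes a window. Replace its initial states as in Assumption~\ref{as:net}, and hold its modes from time $3L-1$ on. This gives a family $\xi$ with the same count and the same modes on $[0;3L)$. The vector $\tilde z(\xi)$ is within $4\eta$ of $y^\omega$ on that interval, so the window is selected. This proves \eqref{eq:sand}.
\end{proof}

\begin{remark}
The constant in $O(N)$ grows very rapidly with $1/\varepsilon$. Theorem~\ref{thm:alg} concerns the dependence on $N$, and we do not claim that the procedure is practical as it stands.
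\end{remark}

\section{Necessity of the Graph Condition}\label{sec:low}
\subsection{Networks That Check an Automaton}
An \emph{automaton} $\AU$ has a finite state set $Q$, an initial state $\iota$, and nondeterministic transitions labeled by $\pm1$. It \emph{accepts} the words that label a path from $\iota$. We adjoin a state $\star$ that has a loop for each label and is not reachable from $\iota$.

An \emph{encoding} of $\AU$ on a graph consists of a finite set $D$, elements $\iota_i\in D$, and tests $\varphi_{i,s}:(D^2)^{B(i,1)}\to\{0,1\}$ for $i\in V$ and $s=\pm1$. We call $a=(a^-,a^+)\in D^2$ a \emph{symbol}. Consider a word $s_0\dots s_{T-1}$ and a sequence $a(0),\dots,a(T)\in(D^2)^V$. A vertex $i$ is \emph{faulty at the start} if $a_i^-(0)\ne\iota_i$. It is \emph{faulty at step $k<T$} if
\[
\varphi_{i,s_k}(a(k))=0\quad\text{or}\quad a_i^-(k+1)\ne a_i^+(k).
\]
We require of an encoding that every word have a sequence with no fault at any step, and that every accepted word have one with no fault at the start either. For $\mu>0$, a word is \emph{$\mu$-detected} if every sequence has at least $\mu N$ faulty vertices at the start or at some single step.

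Fix a rational $\gamma\in(0,\frac14]$. We turn an encoding into a network with $q=k_d=\theta=1$ and $c_i=1/N$. Identify the symbols with distinct points of $\{0,1\}^{n_0}$. A local state is a pair $(a,o)\in[0,1]^{n_0}\times[-\gamma,\gamma]$, and its output is $o$. The modes are the pairs $(a',s)\in D^2\times\{-1,0,1\}$, and
\[
f_{i,(a',s)}=\big(a',\ \gamma s\,\psi_{i,a',s}((a_j)_{j\in B(i,1)})\big).
\]
Here $\psi_{i,a',s}=\max\{0,1-\operatorname{dist}(\cdot,Y)\}$, where $Y$ is the set of symbol tuples that pass $\varphi_{i,s}$ and have $a_i^+=(a')^-$. We put $\psi_{i,a',s}=0$ if $s=0$ or $Y=\emptyset$. This function is $1$-Lipschitz, and on symbol tuples it is the indicator of $Y$. Finally,
\[
X_{si}=\{(a,0):a\in D^2,\ a^-\ne\iota_i\},\quad
X_{0i}=X_{si}\cup\{(a,o):a\in D^2,\ a^-=\iota_i,\ o\in\{0,\pm\gamma\}\}.
\]

Every $f_{i,p}$ is $\gamma$-Lipschitz. So \eqref{eq:lyap} and \eqref{eq:sg} hold with $\mathcal V_i=\|x_i-x_i'\|$, $\kappa_i=\gamma$, $\rho_i=\gamma\,\mathrm{id}$ and $\alpha_i=\overline\alpha_i=\sigma_i=\mathrm{id}$. From time $2$ on, $y_i$ is determined by the last two modes on $B(i,1)$. Thus, for every automaton and encoding, the network has data $(1,1,\beta_0)$, where $\beta_0=(1,1,0,0,\dots)$. All reachable local states lie in $D^2\times\{0,\pm\gamma\}$.

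\begin{lemma}\label{lem:net}
For this network the following hold.
\begin{enumerate}[(a)]
\item Let $s_0\dots s_{T-1}$ be accepted. Every sequence $y(0),\dots,y(T)$ in $\frac\gamma N\Z\cap[-\gamma,\gamma]$ with $s_ky(k+1)\ge0$ for all $k<T$ is produced by a non-secret schedule. In particular, $\delta_T=0$ if all words of length $T$ are accepted.
\item Let $s_0\dots s_{T-1}$ be $\mu$-detected. Every schedule with fewer than $\mu N$ faults at the start has $|y(k+1)-\gamma s_k|\ge\gamma\mu$ for some $k<T$. Moreover, $\delta_T\ge\gamma\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a sequence $a(0),\dots,a(T)$ without faults. Start from the symbols $a(0)$, with local outputs whose average is $y(0)$. At step $k$, use the mode $(a_i(k+1),s_k)$ in $N|y(k+1)|/\gamma$ subsystems and $(a_i(k+1),0)$ in the others. The last claim holds because all outputs of the network lie in $\frac\gamma N\Z\cap[-\gamma,\gamma]$.

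(b) At some step $k$, at least $\mu N$ vertices are faulty. Each of them has $s_ky_i(k+1)\le0$, so $s_ky(k+1)\le\gamma(1-\mu)$. This applies in particular to every non-secret schedule. On the other hand, a sequence with no fault at any step gives a schedule with $y(0)=0$ and $y(k+1)=\gamma s_k$ for all $k<T$. This schedule must be secret, and so $\delta_T\geq\gamma\mu$.
\end{proof}

In the \emph{repetition encoding}, $D=Q\cup\{\star\}$ and $\iota_i=\iota$. The test $\varphi_{i,s}$ checks that there is a transition labeled $s$ from $a_i^-$ to $a_i^+$, and that all neighbors of $i$ carry the symbol $a_i$. Copying a path from $\star$ or from $\iota$ to all vertices shows that this is an encoding.

\begin{lemma}\label{lem:rep}
In the repetition encoding on any graph, a rejected word of length $T$ is $\frac1{T+1}$-detected. On a $\lambda$-expander with $N\ge2$ and degree at most $\Delta$, every rejected word is $\frac{\lambda}{4\Delta}$-detected.
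\end{lemma}

\begin{proof}
If fewer than $N/(T+1)$ vertices are faulty on each of the $T+1$ occasions, some vertex is never faulty. Its symbols trace a path from $\iota$, so the word is accepted.

Now let $\mu=\lambda/(4\Delta)$, which is at most $\frac14$. Suppose that fewer than $\mu N$ vertices are faulty on each occasion, and fix $k<T$. Both ends of an edge with different symbols at time $k$ are faulty, so there are fewer than $\lambda N/8$ such edges. If no symbol occupied more than half of the vertices, expansion would give at least $\lambda N/2$ of them. Hence one symbol $(\zeta_k,\zeta_k')$ has a strict majority. By expansion, fewer than $N/8$ vertices carry another symbol.

Some non-faulty vertex carries $(\zeta_k,\zeta_k')$, so this pair is a transition labeled $s_k$. If $k+1<T$, then $\frac18+\frac18+\frac14<1$ shows that some vertex that is not faulty at step $k$ carries the majority symbols at both times $k$ and $k+1$. Thus $\zeta_k'=\zeta_{k+1}$. In the same way $\zeta_0=\iota$, so the word is accepted.
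\end{proof}

The first part of Lemma~\ref{lem:rep} already gives lower bounds that match the rates in Theorems~\ref{thm:hor} and~\ref{thm:abs}, up to the logarithm in the latter.

\begin{proposition}\label{prop:sharp}
On every graph, and for all $T,n\ge1$, there are networks with data $(1,1,\beta_0)$ and equal weights such that, respectively,
\begin{enumerate}[(a)]
\item $\delta_{T-1}=0$ and $\delta_\infty\ge\gamma/(T+1)$;
\item every $\varepsilon$-abstraction with $\varepsilon<\gamma/(4n+2)$ has at least $2^n$ states.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the repetition encoding. For (a), let $\AU_T$ accept exactly the words of length less than $T$, and apply Lemmas~\ref{lem:net} and~\ref{lem:rep}.

For (b), let the automaton accept exactly the prefixes of the words $ww$ with $w\in\{\pm1\}^n$. For each $w$, some non-secret schedule has outputs $\gamma ww$ at times $1,\dots,2n$. Choose a non-secret abstract path within $\varepsilon$ of it. Suppose that the paths for $w\ne w'$ meet at time $n$. Follow the first path until then and the second afterwards. This yields a non-secret schedule within $2\varepsilon<\gamma/(2n+1)$ of $\gamma ww'$, contrary to Lemmas~\ref{lem:net}(b) and~\ref{lem:rep}.
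\end{proof}

\subsection{The Dichotomy}
A network is \emph{Boolean} if its local states and modes form finite sets coded by bit strings, and circuits are given for the maps $(p,x)\mapsto f_{i,p}(x)$, for the rational-valued maps $h_i$, and for membership in $X_{0i}$, $X_{si}$ and $P_i$. In the \emph{$\varepsilon$-gap problem}, one is given a network and a rational $\delta$, with the promise that $\delta_\infty\le\delta$ or $\delta_\infty\ge\delta+\varepsilon$. The task is to decide which case holds. Restrictions on the graph and the data are part of the promise.

For Boolean networks this problem is in EXPSPACE. Indeed, together with its modes and dwell counters, such a network has exponentially many states, and the search in Proposition~\ref{prop:pres} can be run in exponential space.

An automaton is \emph{succinct} if $Q=\{0,1\}^n$ and its two transition relations are given by circuits. The next lemma is the argument of Meyer and Stockmeyer \cite{MS}, in the form we need.

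\begin{lemma}\label{lem:ms}
It is EXPSPACE-hard to decide whether a succinct automaton accepts all words.
\end{lemma}

\begin{proof}
Write the computation of a deterministic exponential-space machine as an infinite string $z_0z_1\dots$ of separated configurations, each of exponential length $\ell$. The input determines $z_0,\dots,z_\ell$, and $z_{t+\ell}=F(z_{t-1},z_t,z_{t+1})$ for $t\ge1$ and a fixed map $F$.

The automaton may guess a violation of these rules and check it, using a counter and storage for three letters. Once it has confirmed a violation, it accepts every continuation. It blocks on a letter that marks acceptance by the machine, unless it has confirmed a violation at or before that letter. If the machine accepts, the correct string up to such a letter is rejected. Otherwise every word containing such a letter has a violation no later than the first one, so all words are accepted. The automaton has circuits of polynomial size. To obtain binary labels, pad the alphabet to a power of two and read each letter bit by bit.
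\end{proof}

\begin{theorem}\label{thm:main}
Let $\GG$ be a class of bounded-degree graphs that is closed under induced subgraphs, and consider networks on graphs in $\GG$ with weights $c_i=1/N$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\GG$ is expander-free.
\item For all data and all $\varepsilon>0$, there are $N_0$ and $S$ such that every network with these data and $N\ge N_0$ has an $\varepsilon$-abstraction with at most $S$ states.
\item For all data and all $\varepsilon>0$, there are $N_0$ and $T$ such that every network with these data and $N\ge N_0$ satisfies $\delta_\infty\le\delta_T+\varepsilon$.
\item For all data and all $\varepsilon>0$, there is $N_0$ such that the $\varepsilon$-gap problem for Boolean networks with these data and $N\ge N_0$ is solvable in polynomial space.
\end{enumerate}
If they hold, the problem in (iv) is solvable in polynomial time with a constant number of NP queries. For fixed $k_d$ and summable $\beta$, one can then take $T=O(1/\varepsilon)$ and $\log S=O(q\varepsilon^{-1}\log\varepsilon^{-1})$ as $\varepsilon\to0$. If they fail, there is $\varepsilon>0$ for which the problem in (iv) with data $(1,1,\beta_0)$ is EXPSPACE-complete for every $N_0$.
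\end{theorem}

\begin{proof}
Assume (i). Choose a rational $\eta$ with $\varepsilon/32\le\eta\le\varepsilon/16$, where we may suppose $\varepsilon<1$, and let $N_0=\lceil K/\tau\rceil$. Theorems~\ref{thm:abs} and~\ref{thm:hor} give (ii) and (iii), with the stated bounds.

For (iv), ask for each $v\in\Gamma^{L+1}$ and each type whether a schedule of that type has output within $\eta$ of $v$ on $[0;L]$. This is a constant number of NP queries. The answers describe both sets of outputs on $[0;L]$ up to Hausdorff distance $\eta$, so they give a number $d$ with $|d-\delta_L|\le2\eta$. By Theorem~\ref{thm:hor}, $\delta_\infty\in[d-2\eta,d+7\eta]$. This interval is shorter than $\varepsilon$, which decides the problem.

Next, (ii) implies (iii). By Proposition~\ref{prop:pres}, an $\frac\varepsilon4$-abstraction with at most $S$ states gives $\delta_\infty\le\delta_{S2^S}+\varepsilon$.

Finally, suppose that (i) fails. Then $\GG$ contains arbitrarily large $\lambda$-expanders for some $\lambda>0$. Put $\varepsilon=\gamma\lambda/(8\Delta)$. Given $N_0$, fix such a graph with $N\ge\max\{2,N_0\}$, and use the repetition encoding on it. For every $T$, Lemmas~\ref{lem:net} and~\ref{lem:rep} show that the network of $\AU_{T+1}$ has $\delta_T=0$ and $\delta_\infty\ge2\varepsilon$. So (iii) fails.

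For a succinct automaton, restrict the network to the local states in $D^2\times\{0,\pm\gamma\}$. It is then Boolean and can be written down in polynomial time. Its level is $0$ if all words are accepted, and at least $2\varepsilon$ otherwise. By Lemma~\ref{lem:ms}, the gap problem is EXPSPACE-hard. The space hierarchy theorem shows that (iv) fails.
\end{proof}

\subsection{Hardness for a Fixed List of Subsystems}
The last proof works on every expander family, but its subsystems grow with the automaton. On suitable graphs, bounded subsystems suffice. We use three published results.
\begin{enumerate}[(F1)]
\item \emph{Proofs of proximity} \cite{BGHSV,DR,Dinur}. For each $\pi>0$ there are $\mu_0>0$ and a polynomial-time map from circuits $\Phi(u)$ to 3-CNF formulas $\Psi(u,z)$ with the following properties. If $\Phi(u)=1$, then $\Psi(u,z)$ holds for some $z$. If $(u,z)$ violates less than a fraction $\mu_0$ of the clauses, then $u$ is within relative Hamming distance $\pi$ of a satisfying assignment of $\Phi$. (The constant-size constraints of these papers are rewritten as clauses in the usual way.)
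\item \emph{Codes} \cite{Jus}. There is $d_0>0$ such that binary linear codes of any given dimension and relative distance at least $d_0$ can be constructed in polynomial time.
\item \emph{Expanders} (see \cite{Dinur}). There is $\lambda_0>0$ such that $\lambda_0$-expanders of uniformly bounded degree can be constructed in polynomial time on any number of vertices.
\end{enumerate}

\begin{lemma}\label{lem:pcp}
There are constants $\Delta$ and $\mu>0$ with the following property. From a succinct automaton one can construct, in polynomial time, an encoding with $D=\{0,1\}$ on a graph of degree at most $\Delta$ in which every rejected word is $\mu$-detected.
\end{lemma}

\begin{proof}
By (F2), take a code $\enc:Q\cup\{\star\}\to\{0,1\}^\ell$ of distance at least $d_0\ell$. For $s=\pm1$, let the circuit $\Phi_s(u,u')$ check that $u=\enc(\zeta)$ and $u'=\enc(\zeta')$ for a transition from $\zeta$ to $\zeta'$ labeled $s$. Apply (F1) with $\pi=d_0/5$ to obtain formulas $\Psi_s(u,u',z_s)$. By repeating literals and whole formulas, we may assume that both have $M$ clauses of exactly three literals.

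Introduce one \emph{register} for each of the $\ell$ code positions, shared by the corresponding variables of $u$ and $u'$. Introduce one more register for each auxiliary variable. The graph has a vertex for each literal occurrence, so $N=6M$. Join the three vertices of each clause by a triangle. Join the vertices of each register by an expander from (F3). The degree is bounded by a constant $\Delta$.

The test $\varphi_{i,s}$ checks that $a_i^+$ agrees with $a_j^+$ for all neighbors $j$ in the register of $i$. If the clause of $i$ belongs to $\Psi_s$, it also checks that clause. For this purpose each variable is read at the vertex of its occurrence, from $a^-$ if it belongs to $u$ and from $a^+$ otherwise. Let $v_{-1}$ assign $\enc(\iota)$ to the code registers and $0$ to the others, and let $\iota_i$ be the value of $v_{-1}$ on the register of $i$.

Given a path $\zeta_0,\dots,\zeta_T$ with labels $s_k$, let $a^-(0)$ hold $\enc(\zeta_0)$. Let $a^+(k)=a^-(k+1)$ hold $\enc(\zeta_{k+1})$ and auxiliary values that satisfy $\Psi_{s_k}$. Set all other bits to $0$. This sequence has no fault at any step, and none at the start if $\zeta_0=\iota$. So we have an encoding.

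Suppose that a sequence for the word $s_0\dots s_{T-1}$ has fewer than $\mu N$ faults on each occasion. For $k\in[0;T)$, let $v_k$ assign to each register a majority value of $a^+(k)$ on its vertices, or $0$ if it has none. By expansion, fewer than $\Delta\mu N/\lambda_0$ vertices have $a_i^+(k)$ different from $v_k$. Consequently, fewer than $(1+\Delta/\lambda_0)\mu N$ vertices have $a_i^-(k)$ different from $v_{k-1}$.

Evaluate $\Psi_{s_k}$ with $u$ taken from $v_{k-1}$ and all other variables from $v_k$. Every violated clause contains a vertex of one of these two kinds, or a vertex that is faulty at step $k$. So fewer than $2(1+\Delta/\lambda_0)\mu N$ clauses are violated. This bound equals $\mu_0M$ if we set
\[
\mu=\frac{\mu_0}{12(1+\Delta/\lambda_0)} .
\]
By (F1), there is a transition from some $\zeta_k$ to some $\zeta_k'$, labeled $s_k$, such that the code parts of $v_{k-1}$ and $v_k$ are within distance $2\pi\ell<d_0\ell/2$ of $\enc(\zeta_k)$ and $\enc(\zeta_k')$. A string has at most one codeword that close. Thus $\zeta_0=\iota$ and $\zeta_k'=\zeta_{k+1}$ for $k+1<T$, and the word is accepted.
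\end{proof}

\begin{theorem}\label{thm:hard}
Let $\Delta$ and $\mu$ be as in Lemma~\ref{lem:pcp}. For every rational $\gamma\in(0,\frac14]$ there is a finite list of subsystems, each with dimension at most $3$, at most $12$ modes and $\gamma$-Lipschitz dynamics, with the following properties. Consider networks built from this list on graphs of degree at most $\Delta$, with $q=k_d=1$, rational weights and a product secret.
\begin{enumerate}[(a)]
\item It is EXPSPACE-complete to distinguish $\delta_\infty=0$ from $\delta_\infty\ge\gamma\mu/2$.
\item There is an infinite family of such networks in which every $\frac{\gamma\mu}5$-abstraction has $2^{N^{\Omega(1)}}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the network of the encoding in Lemma~\ref{lem:pcp}. Since $D=\{0,1\}$ and the degree is bounded, only finitely many subsystems occur. They have dimension $3$ and $12$ modes.

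To obtain a product secret, add an isolated subsystem with state and output $x_0\in[-\gamma,\gamma]$, dynamics $x_0(k+1)=0$, initial set $\{0,\pm\gamma\}$ and secret set $\{0\}$. Give it weight $\frac12$, and halve the other weights. Replace every other $X_{si}$ by $X_i$, and use the product secret. A schedule is now secret exactly when $x_0(0)=0$. If $\bar y$ denotes the output of the original network, then
\[
y(0)=\tfrac12\big(x_0(0)+\bar y(0)\big),\qquad y(k)=\tfrac12\bar y(k)\quad(k\ge1).
\]

Suppose that all words are accepted, and take a secret schedule. Choose $x_0'(0)=\pm\gamma$ so that $\bar y'(0):=\bar y(0)-x_0'(0)$ lies in $[-\gamma,\gamma]$. Lemma~\ref{lem:net}(a) then gives a non-secret schedule with exactly the same output on any finite interval. Hence $\delta_\infty=0$.

Suppose that $s_0\dots s_{T-1}$ is rejected. Some secret schedule has $y(0)=0$ and $y(k+1)=\gamma s_k/2$ for $k<T$. A non-secret schedule with $|y'(0)|<\gamma\mu/2$ has $|\bar y'(0)|>\gamma(1-\mu)$. Vertices that are faulty at the start have initial output zero, so there are fewer than $\mu N$ of them. By Lemma~\ref{lem:net}(b), this schedule deviates by at least $\gamma\mu/2$ at a later time. So every non-secret schedule deviates by at least $\gamma\mu/2$ on $[0;T]$.

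Lemma~\ref{lem:ms} now gives the hardness in (a). Membership in EXPSPACE holds because the reachable local state sets are finite.

For (b), the automaton for the prefixes of the words $ww$ with $|w|=n$ has circuits of size polynomial in $n$. So $N$ is polynomial in $n$. For each $w$ there is a non-secret schedule with outputs $0,\frac\gamma2ww$. Joining two abstract paths at time $n$, as in Proposition~\ref{prop:sharp}(b), would give a non-secret schedule within $2\gamma\mu/5$ of $0,\frac\gamma2ww'$ for some $w'\neq w$. We have just excluded this, so at least $2^n$ states are needed.
\end{proof}

\section{Illustrative Example}\label{sec:ex}
Consider first the ring of \cite{LSZ}, with $X_i=(0,0.6)$ and
\[
x_i(k+1)=a_{p_i(k)}x_i(k)+0.05\,x_{i-1}(k)+b_{p_i(k)},
\]
where $(a_1,b_1)=(0.05,0.1)$ and $(a_2,b_2)=(0.1,0.15)$. With $h_i(x_i)=x_i-0.3$, it has the profile $\beta(r)=0.15^r$. The abstraction constructed in \cite{LSZ} has $2^N$ states. For any weights, any threshold and any fixed accuracy, Theorem~\ref{thm:alg} computes one of bounded size with $O(N)$ operations.

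To see the effect of the graph, take $\gamma=\frac14$, $T\ge13$, and the repetition encoding of the automaton $\AU_T$ that accepts the words shorter than $T$. Each subsystem can report a nonzero value only if it advances a counter and agrees with its neighbors. On every graph, $\delta_{T-1}=0$. For $\eta=4/(T-5)$, the parameters \eqref{eq:par} are $r=2$, $b=4$ and $L=T-1$. Theorem~\ref{thm:hor} and Lemmas~\ref{lem:net} and~\ref{lem:rep} give
\begin{align*}
\frac1{4(T+1)}\le\delta_\infty&\le\frac{20}{T-5}&&\text{on every sufficiently large square grid,}\\
\delta_\infty&\ge\frac\lambda{64}&&\text{on every $4$-regular $\lambda$-expander.}
\end{align*}
The local rules, the gains and the sensor are the same in both cases. Nevertheless, for any fixed $\delta\in(0,\lambda/64)$ and large $T$, the grid network is $\delta$-approximate initial-state opaque and the expander network is not.

\section{Conclusion}\label{sec:con}
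For uniformly stable networks of bounded degree with a fixed number of averaging sensors, expansion of the interconnection graph decides whether opacity verification scales uniformly over the subsystem models. Without expanders there are opacity-preserving abstractions of bounded size. On hyperfinite classes with bounded subsystems they can be computed with linearly many operations. A small-gain condition alone, however strong, leaves the problem EXPSPACE-complete.

Two questions remain. Our converse for an arbitrary expander family uses subsystems of growing size, while Theorem~\ref{thm:hard} uses bounded subsystems on specially built graphs. We do not know whether bounded subsystems suffice on every expander family. We also do not know the complexity of verification for bounded subsystems on expander-free classes that are not hyperfinite.

\end{document}
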